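# Global Convergence of JADE for Sources With Densities, and Limits of the Check of Saddle Points in Linear Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several standard methods for linear independent component analysis (ICA) treat two outputs at a time. JADE and Comon's algorithm sweep through all pairs, and the check of saddle points for FastICA tries a 45° rotation of each pair. The main result of this paper is that the unmodified row-cyclic Jacobi iteration converges to a nondegenerate local maximum for almost every real symmetric fourth-order tensor. Consider a fixed number of real sources with densities, finite fourth moments, and at most one zero kurtosis. For every mixing matrix, almost surely for all long data records, JADE with the full set of cumulant matrices converges to the global maximum of its criterion and separates the sources consistently. The same holds for Comon's algorithm if the kurtoses have one sign. Second, pairwise optimality is shown not to certify separation. With exact statistics, symmetric FastICA has arbitrarily poor fixed points that pass the check, and for smooth even nonpolynomial contrasts and suitable sources these points are attracting. A complete check is given for the kurtosis contrast with kurtoses of one sign.**

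***Index Terms*—Blind-source separation, FastICA, global convergence, independent component analysis (ICA), Jacobi algorithm, JADE, saddle points.**

## I. Introduction

Independent component analysis (ICA) recovers independent signals from unknown linear mixtures of them. After whitening, the task is a search over orthogonal matrices. For two signals this is a search over one angle, and fourth-order criteria can be maximized in closed form. Comon's algorithm [2] and JADE [3], [4] apply the two-signal solution to all pairs of outputs in turn, until no pair can be improved.

Tichavský, Koldovský, and Oja [1] used pairs in a different way. They observed that the false solutions of symmetric FastICA [5] contain two outputs that are rotated by about 45° from two sources, and they proposed to test every pair for this defect. In their experiments with two to five sources, the test removed almost all failures. This raises two questions. Is a solution that no pair can improve a separating one? If not, does repeated pairwise improvement separate the sources anyway?

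For a single symmetric matrix, convergence of the cyclic Jacobi method is classical [6]. For the criteria of ICA, convergence to stationary points has been proved after modifying the algorithm, by selecting pairs according to the gradient or by adding a proximal term [7]–[9]. The survey [8] lists convergence of the plain cyclic algorithm as unknown outside the single-matrix case, and the recent theorem in [9] does not apply to cyclic rules. Stagnation is known to be possible for commuting matrices [10] and for general third-order tensors [8]. The statistical theory of JADE [11] concerns the maximizer of the criterion and leaves open whether the algorithm finds it.

There are two obstacles to a proof. The optimal angle is discontinuous in the data, so small gains do not imply small rotations. Moreover, an exact maximization step is not invertible, so the usual theorem on avoidance of saddle points [12] does not apply.

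The purpose of this paper is to remove both obstacles and to answer the two questions. The answer to the first is negative. The answer to the second is positive with probability one, for JADE and sources with densities.

Several ingredients are borrowed. The parallel form of the cyclic ordering comes from numerical linear algebra [14]. The stable manifold argument follows [12], and a rank condition on mixed second derivatives was used for two-block minimization in [13]. Absence of spurious maxima of the kurtosis is known for one unit [15], and its counterpart on the orthogonal group is studied in [16]. Spurious solutions of FastICA with other nonlinearities are studied in [17].

The paper is organized as follows. Section II describes the model and the algorithms. Section III states the convergence results and derives a complete check of saddle points. Section IV presents false solutions that pass pairwise checks. Section V discusses the assumptions, and Section VI concludes. The proofs are in the Appendixes.

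## II. Data Model and the Methods

The data form a real $d\times N$ matrix $\mathbf X=\mathbf A\mathbf S$, where $d\ge2$ and $\mathbf A$ is nonsingular. The columns of $\mathbf S$ are independent copies of a vector $s$. Its components are independent and have zero mean, unit variance, and kurtoses $\kappa_j=\mathrm E[s_j^4]-3$.

### A. Preprocessing

Let $\mathbf Z=\hat{\mathbf C}^{-1/2}(\mathbf X-\bar{\mathbf X})$, where $\bar{\mathbf X}$ and $\hat{\mathbf C}$ are the sample mean and covariance. An orthogonal demixing matrix $\mathbf Q$ has the gain matrix $\mathbf G=\mathbf Q\hat{\mathbf C}^{-1/2}\mathbf A$. A gain matrix is *separating* if it is a signed permutation. We speak of *exact statistics* when sample averages are replaced by expectations. Then $\mathbf G$ is orthogonal.

Let $\mathcal V$ be the space of real symmetric fourth-order tensors on $\mathbb R^d$. We identify $T\in\mathcal V$ with the form $T(x)=T(x,x,x,x)$. The sample cumulant tensor of the columns $z_n$ of $\mathbf Z$ is

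$$\hat T(x)=\frac1N\sum_{n=1}^N(x^Tz_n)^4-3\|x\|^4. \tag{1}$$

### B. Cyclic Jacobi Algorithm

If $\mathbf Q$ has rows $q_1,\dots,q_d$, let $\mathbf Q\cdot T$ be the tensor with entries $T(q_i,q_j,q_k,q_l)$. For $r\in\{1,2\}$, the criterion to be maximized is

$$\Phi_r(\mathbf Q\cdot T)=\sum_{a=1}^dT(q_a)^r. \tag{2}$$

A *step* on the pair $(a,b)$ replaces $q_a,q_b$ by

$$q_a\cos\theta+q_b\sin\theta,\qquad -q_a\sin\theta+q_b\cos\theta,$$

where $\theta\in[-\pi/4,\pi/4]$ maximizes (2). This interval is a full period of the criterion. A *sweep* consists of the $m=d(d-1)/2$ steps

$$(1,2),(1,3),\dots,(1,d),(2,3),\dots,(d-1,d).$$

Sweeps are repeated indefinitely.

Comon's algorithm is the case $r=2$, $T=\hat T$. In this paper, JADE means Jacobi joint diagonalization of the full set of cumulant matrices [4]. It is the case $r=1$, $T=B_{\hat T}$, where

$$B_T(x)=\|T(x,x,\cdot,\cdot)\|_F^2. \tag{3}$$

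### C. Symmetric FastICA and the Check of Saddle Points

Let $G(\cdot)$ be a smooth even function whose derivatives grow at most polynomially, and let $g=G'$. With exact statistics and outputs $y=\mathbf Gs$, symmetric FastICA iterates

$$\mathbf G^+=\mathrm E[g(y)s^T]-\mathrm{diag}(\mathrm E[g'(y)])\mathbf G,\qquad \mathbf G\leftarrow(\mathbf G^+\mathbf G^{+T})^{-1/2}\mathbf G^+. \tag{4}$$

Fixed points are understood up to an overall sign. The check of [1] uses the criterion

$$c(\mathbf G)=\sum_a\big(\mathrm E[G(y_a)]-\mathrm E[G(\xi)]\big)^2, \tag{5}$$

where $\xi$ is standard normal. A point *passes the check* if every 45° rotation of a pair of outputs decreases $c$.

## III. Convergence Analysis

The first result requires no mixing model. A local maximum is *nondegenerate* if its Hessian on the orthogonal group is negative definite.

*Proposition 1:* Let $d\ge2$ and $r\in\{1,2\}$, and fix the initial orthogonal matrix. For Lebesgue almost every $T\in\mathcal V$, the cyclic Jacobi algorithm converges at least linearly to a nondegenerate local maximum of (2).

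*Proof:* See Appendix A.

Sampling errors make the tensor (1) generic in the sense of Proposition 1. This leads to the main conclusion for ICA.

*Proposition 2:* Assume that

1) the sources have densities and finite fourth moments;
2) at most one $\kappa_j$ is zero;
3) the initial orthogonal matrix is fixed, or is a function of $\hat{\mathbf C}$.

Let $d$ and the nonsingular matrix $\mathbf A$ be arbitrary but fixed. Then, with probability one, for all sufficiently large $N$, JADE converges at least linearly to a *global* maximum of its sample criterion. The distance of the limiting gain matrix from the signed permutations tends to zero almost surely as $N\to\infty$. It is $O_p(N^{-1/2})$ if the eighth moments are finite.

The same statements hold for Comon's algorithm if all nonzero $\kappa_j$ have the same sign.

*Proof:* See Appendix C.

No good initialization is assumed, and no mixing matrix is excluded. Assumption 3) covers whitening by principal components.

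### A. Example of Utilization

The proof also gives a check that detects every false stationary point. With exact statistics, the JADE criterion is

$$\sum_{i,j}\omega_j\mathbf G_{ij}^4 \tag{6}$$

with $\omega_j=\kappa_j^2$. If the kurtoses have one sign, the contrast of FastICA with $g(x)=x^3$ is (6) with $\omega_j=|\kappa_j|$.

Put $B_{abce}=\sum_j\omega_j\mathbf G_{aj}\mathbf G_{bj}\mathbf G_{cj}\mathbf G_{ej}$. This tensor is computable from the outputs. For JADE it is (3), and for FastICA it is the cumulant tensor up to sign. For each output $k$, define a matrix indexed by $a,b\ne k$:

$$\mathbf H^{(k)}_{aa}=6B_{kkaa}-B_{kkkk}-B_{aaaa},\qquad \mathbf H^{(k)}_{ab}=3B_{kkab}-B_{aaab}\quad(a\ne b). \tag{7}$$

*Corollary 1:* Let $\omega_j\ge0$, with at most one equal to zero. A stationary point of (6) is separating if and only if all the matrices $\mathbf H^{(1)},\dots,\mathbf H^{(d)}$ are negative definite.

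*Proof:* See Appendix C.

A 45° rotation of the pair $(k,a)$ increases (6) exactly when $\mathbf H^{(k)}_{aa}>0$. A pairwise check of (6) therefore reads only the diagonals of these matrices, whereas the complete check reads their largest eigenvalues.

## IV. Limits of Pairwise Checks

In this section, the statistics are exact and the sources are identically distributed.

### A. Fixed Points of FastICA That Pass the Check

Define

$$\mathbf W_1=[1],\qquad \mathbf W_{w+1}=\begin{bmatrix}\mathbf W_w&\mathbf I\\ \mathbf I&-\mathbf W_w\end{bmatrix},\qquad \mathbf G_w=\mathbf W_w/\sqrt w. \tag{8}$$

This is the signed-hypercube recursion known from [18]. The matrix $\mathbf G_w$ is orthogonal of order $d=2^{w-1}$. Each output mixes $w$ sources with equal power, so its signal-to-interference ratio is $1/(w-1)$.

*Proposition 3:*

1) Let the sources be symmetric, with all moments finite and nonzero kurtosis, and let $\mathrm E[G^{(4)}(\xi)]\ne0$. For all large $w$, $\mathbf G_w$ is a fixed point of (4) and passes the check. For $g(x)=x^3$, this holds for every $w\ge7$.
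2) Let $G$ not be a polynomial. For every large $w$, there is a smooth symmetric source density for which $\mathbf G_w$ is an *attracting* fixed point of (4) and a nondegenerate local maximum of $c$. Moreover, every rotation of a pair by an angle that is not a multiple of 90° decreases $c$.

*Proof:* See Appendix D.

Both parts apply to the nonlinearities "tanh" and "Gauss." In part 2), FastICA with the check fails from an open set of initial matrices, and trying other angles does not help.

### B. Arbitrary Rules on a Bounded Number of Outputs

Let the sources have a finite moment of order $p\ge2$. A *rule on $k$ outputs* assigns to a whitened distribution on $\mathbb R^k$ an orthogonal demixing matrix, defined up to the order and signs of its rows. We require two properties.

- Permuting the inputs permutes the columns of the matrix accordingly.
- The matrix tends to $\mathbf I$ when the distribution tends to that of $k$ independent sources in the Wasserstein distance of order $p$.

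Let $\mathbf R_d=\mathbf I-(2/d)\mathbf 1\mathbf 1^T$. This reflection is not separating for $d\ge3$.

*Proposition 4:* For every such rule and all large $d$, the rule leaves every set of $k$ outputs of $\mathbf R_d$ exactly unchanged. If the kurtosis is nonzero, JADE has a nonseparating fixed point for every $d\ge8$, and Comon's algorithm has one for every $d\ge9$.

*Proof:* See Appendix D.

## V. Discussion

### A. Stopping Rules

Propositions 2 and 4 are compatible because sampling errors move the algorithm off the saddle point. The escape can be slow. If JADE starts at a gain matrix tending to $\mathbf R_8$, all angles of its first sweep tend to zero as $N\to\infty$. Any fixed positive threshold on the angles then stops it at the false solution. Proposition 2 concerns the limit of the iteration and gives no bound on the number of sweeps.

### B. Discrete Sources

Source densities are used only to give $\hat T$ a density. Proposition 2 therefore holds for discrete sources as well, if $\hat T$ is perturbed by an independent tensor that has a density and norm at most $1/N$.

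### C. Cases Not Covered

For kurtoses of both signs, the proof shows that Comon's algorithm converges almost surely to a local maximum. It does not show that this maximum is separating. Complex data and the version of JADE that retains only $d$ eigenmatrices are not treated. The dimensions in Section IV are not claimed to be the smallest possible.

## VI. Conclusion

The cyclic Jacobi algorithm converges to a nondegenerate local maximum for almost every real fourth-order tensor, without pivoting, damping, or restarts. Under the assumptions of Proposition 2, JADE therefore computes the estimator that its statistical theory describes. This success does not come from pairwise optimality, which also holds at false solutions. It comes from the instability of those solutions, which the matrices (7) detect and which can be lost with other nonlinearities.

## Appendix A: Proof of Proposition 1

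### A. Preliminaries

Write $\Phi=\Phi_r$. We start from $\mathbf Q=\mathbf I$, without loss of generality, and regard the algorithm as acting on the tensor. Dimensions are those of semialgebraic sets [19], with angles represented by their sines and cosines. We repeatedly use the fact that a map that is a submersion almost everywhere carries densities to densities.

The step on $e=\{a,b\}$ depends only on the restriction $p$ of the tensor to the plane of rows $a,b$. This *pair polynomial* has two *diagonal* coefficients $T_{aaaa},T_{bbbb}$ and three *mixed* coefficients $T_{aaab},T_{aabb},T_{abbb}$. Regarding $p$ as a function on the unit circle, the step maximizes

$$\varphi_p(\theta)=p(\theta)^r+p(\theta+\pi/2)^r.$$

Call $p$ *regular* if the maximizer is unique modulo $\pi/2$ and the second derivative there is negative. Let $\mathcal S$ be the set of $p$ for which $0$ is a maximizer, and let $\mathcal D$ consist of the irregular elements of $\mathcal S$. Lemma 1 in Appendix B settles the case $d=2$, so let $d\ge3$.

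Let $D_e$ denote differentiation along the rotation of the pair $e$, and put $h_a=T_{aaaa}^{r-1}$. Then

$$D_e\Phi=4r(h_aT_{aaab}-h_bT_{abbb}). \tag{9}$$

For disjoint pairs, $D_{e'}D_e\Phi=0$. For $e=\{a,b\}$ and $e'=\{a,c\}$,

$$D_{e'}D_e\Phi=\pm4r\big[3h_aT_{aabc}-h_bT_{bbbc}+4(r-1)T_{aaab}T_{aaac}\big]. \tag{10}$$

For a set $M$ of pairs, define

$$\Sigma_M=\{T:\ D_e\Phi=0,\ D_e^2\Phi<0\text{ for all }e\in M\}.$$

The inequality prevents $h_a=h_b=0$. Each equation (9) can thus be solved for a coefficient that occurs in no other equation, so $\Sigma_M$ is a manifold of codimension $|M|$.

### B. Parallel Form of the Sweeps

Give the step $(a,b)$ of sweep $n=0,1,\dots$ the time $a+b+nd$. Each index meets its partners in order of increasing time, and steps on disjoint pairs do not affect one another. Executing the steps in order of time therefore leaves the inputs, angle, and gain of every step unchanged.

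The pairs with time $t$ form a matching $M_t$. We call their joint execution a *stage*. For $t\ge d$,

$$M_t=\{\{a,b\}:\ a+b\equiv t\pmod d\}.$$

A cyclic shift of the indices only shifts this schedule in time. Hence, after finitely many steps, the same steps can also be executed in row-cyclic order with respect to any cyclically shifted labels.

The union $M_t\cup M_{t+1}$ is a path whose edges alternate between the two matchings. For $t<d$, it is the path $t,1,t-1,2,\dots$, which begins with an edge of $M_{t+1}$. For $t\ge d$, the reflections $a\mapsto t-a$ and $a\mapsto t+1-a$ generate the cyclic shift and have two fixed points in total. The union is then a path through all $d$ indices.

In particular, an end edge of the path belongs to $M_{t+1}$, except when $d$ is even and $t>d$ is odd.

### C. Convergence

The criterion is nondecreasing and bounded, so the gains of the steps tend to zero. Every accumulation point of their input polynomials lies in $\mathcal S$. We show that, for almost every $T$, none lies in $\mathcal D$.

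Suppose that one does. Pass to a subsequence of steps on the same pair, and shift the labels so that this pair is $(1,b)$. Consider the window of $m$ steps

$$(1,b),\dots,(1,d);\quad\text{a sweep on }\{2,\dots,d\};\quad(1,2),\dots,(1,b-1). \tag{11}$$

Along a further subsequence, all rows and angles in the window converge. Let $T^*$ be the limiting tensor just after the first step. It is a rotation of $T$, and its polynomial for $(1,b)$ lies in $\mathcal D$. Each later step of the limiting window has an input in $\mathcal S$ and uses a maximizing angle.

We count the parameters of such a tensor.

- The first polynomial contributes at most $3$, by Lemma 1.
- The other diagonal entries contribute $d-2$.
- In each of the remaining $m-1$ steps, the diagonal coefficients are determined by the preceding data. The mixed coefficients and the angle together contribute at most $2$, by Lemma 1.
- These data determine the $m$ planes and the restrictions of $T^*$ to them. By Lemma 2, at most $\dim\mathcal V-d-3m$ parameters remain.

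The total is at most $\dim\mathcal V-m-1$. Since the orthogonal group has dimension $m$, the rotations of all such tensors form a null set.

Outside this null set, all accumulation points of the input polynomials are regular elements of $\mathcal S$, so the angles tend to zero. Consequently, at every accumulation point of the iterates, all $m$ pair polynomials lie in $\mathcal S\setminus\mathcal D$. In particular, the tensor there belongs to $\Sigma_{\rm all}$, the manifold associated with the set of all pairs.

The map $(\mathbf Q,T^*)\mapsto\mathbf Q\cdot T^*$ from $O(d)\times\Sigma_{\rm all}$ to $\mathcal V$ is a map between manifolds of equal dimension. It is singular exactly when the Hessian $(D_{e'}D_e\Phi)$ at $T^*$ is singular. By Sard's theorem, for almost every $T$, every accumulation point has a nonsingular Hessian and is therefore an isolated stationary point. The set of accumulation points is connected because the angles tend to zero. Hence the iterates converge.

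### D. Preservation of Densities

Let $T$ be random with a density. We claim that the tensor after stage $t$ has a density on $\Sigma_{M_t}$ for $t=d+1,2d+1,\dots$.

The induction starts with $M_2=\emptyset$ and $\Sigma_\emptyset=\mathcal V$. Write $M,M',M''$ for $M_t,M_{t+1},M_{t+2}$, and suppose that the current tensor $T$ has a density on $\Sigma_M$. Almost surely, all $h_a$ are nonzero. For each $\{a,b\}\in M$, we can then use (9) to eliminate either $T_{aaab}$ or $T_{abbb}$, as we choose. The remaining coefficients have a joint density, and we call them *free*.

The pair polynomials of $M'$ consist of free coefficients. By Lemma 1, they are almost surely regular, with angles different from $\pm\pi/4$. The next stage is then locally the smooth projection onto $\Sigma_{M'}$ along the rotations of $M'$. Its restriction to $\Sigma_M$ is a submersion exactly when

$$H=(D_{e'}D_e\Phi(T))_{e\in M,\ e'\in M'}$$

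has full row rank. When ordered along the path $M\cup M'$, this matrix is bidiagonal. Its entries for adjacent edges are almost surely nonzero by (10), since $T_{aabc}$ is free. If an end edge belongs to $M'$, then $H$ has full row rank and the induction advances by one stage.

There remains the case where $d$ is even and $t>d$ is odd. Here we advance by two stages, from $\Sigma_M$ to $\Sigma_{M''}$. These manifolds have equal dimension. Number the indices along the path, so that

$$M=\{12,34,\dots\},\qquad M'=\{23,45,\dots\}.$$

The matching $M''$ is the image of $M$ under the involution defined by $M'$. It contains $\{1,3\}$ and $\{2,j\}$, where $j=5$, or $j=4$ if $d=4$. Call $\{1\},\{2,3\},\{4,5\},\dots,\{d\}$ the *blocks*, and let $T'$ be the tensor after the stage $M'$.

*1) The stage $M''$ is almost surely smooth.* The restrictions of $T$ to the blocks are free. They determine the angles of $M'$ and the restrictions of $T'$ to the blocks. Applying the submersion property in each block shows that the diagonal entries of $T'$ have a joint density. Condition on these restrictions.

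A pair $\{a,c\}\in M''$ joins two different blocks and is not in $M$, so its three mixed coefficients in $T$ are free. Each mixed coefficient of this pair in $T'$ is a nonzero multiple of the corresponding one in $T$, plus terms involving none of these three. The multiple is a product of cosines. Thus the pair polynomial in $T'$ has a density, and Lemma 1 applies.

*2) The next bidiagonal matrix has nonzero entries.* Put

$$H'=(D_{e''}D_{e'}\Phi(T'))_{e'\in M',\ e''\in M''}.$$

Take $e'=\{a,b\}$ and $e''=\{a,c\}$. Under the same conditioning, (10) is a nonzero linear form in the coefficients of $T$ with three indices in the block of $a$ and one in the block of $c$. At most one edge of $M$ joins these blocks. By choosing which of its coefficients to eliminate, we can make all the coefficients in this form free. Hence the entry is almost surely nonzero.

*3) The two stages form a local diffeomorphism.* The matrix $H$ has full column rank and a left null vector $n$ with no zero component. The null space of $H'$ is spanned by a vector $v$ with no zero component. Normalize both by their first components.

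Let $L_{e,e''}$ be the derivative of $D_e\Phi$ at $T$ along the rotation in the plane that the rows $e''$ span after the stage $M'$. A vector in the kernel of the two stages is a combination of rotations of $M'$, with coefficients $u$, and of these rotated planes, with coefficients $\tilde v$. Tangency to $\Sigma_{M'}$ and $\Sigma_M$ requires

$$H'\tilde v=0,\qquad Hu+L\tilde v=0.$$

The kernel is therefore trivial if $n^TLv\ne0$.

Consider the free coefficient $T_{122j}$. It involves three blocks, whereas each entry of $H$ or $H'$ involves only two. It affects neither these matrices nor the angles of $M'$.

Row $e$ of $L$ uses only coefficients with at least three indices in $e$, so $T_{122j}$ can occur only in row $\{1,2\}$. It enters through the variation of $q_2$ in $T(q_1,q_2,q_2,q_2)$. Only the rotation $\{2,j\}$ gives this variation a component along $q_j$, and that component is a nonzero product of cosines. Thus $T_{122j}$ occurs in exactly one entry of $L$, with a nonzero slope. It follows that $n^TLv$ is a nonconstant affine function of $T_{122j}$, and is almost surely nonzero.

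This completes the induction. For even $d$, the times $d+1,2d+1,\dots$ are odd, so they are among those reached.

### E. Avoidance of Saddle Points

Let $T^*$ have all pair polynomials in $\mathcal S\setminus\mathcal D$ and a nonsingular Hessian $\mathcal H$. Let $J$ be the composition of the stages $d+2,\dots,2d+1$. It fixes $T^*$, is smooth near $T^*$, and takes values in $\Sigma=\Sigma_{M_{d+1}}$.

On the tangent space of the orbit of $T^*$, the differential $\Gamma$ of $J$ is a Gauss–Seidel sweep for $\chi(x)=x^T\mathcal Hx$. That is, it maximizes $\chi$ exactly in each coordinate in turn. The total gain vanishes only if $\mathcal Hx=0$. Hence, for some $\delta>0$,

$$\chi(\Gamma x)-\chi(x)\ge\delta\|x\|^2. \tag{12}$$

If $\mathcal H$ is negative definite, (12) shows that $\Gamma$ is a contraction in the norm $\sqrt{-\chi}$. This gives linear convergence.

Otherwise, choose $x$ with $\chi(x)>0$. By (12), $\chi(\Gamma^kx)$ grows geometrically, so $\Gamma$ has an eigenvalue of modulus greater than one. Its eigenvector lies in the range of the differential of $J$, and hence in the complexified tangent space of $\Sigma$.

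The points of $\Sigma$ whose forward orbits under $J$ stay in a sufficiently small neighborhood of $T^*$ form a null set. Indeed, two such points cannot differ by a nonzero vector in the unstable cone, because $J$ preserves this cone and expands such differences. They therefore lie on a Lipschitz graph of positive codimension. This argument does not require $J$ to be invertible.

Countably many such neighborhoods cover all the saddle tensors $T^*$. An orbit converging to one of them enters one of the corresponding null sets at some time $kd+1$. By part D, this has probability zero. Together with part C, this proves the proposition. ∎

## Appendix B: Lemmas

*Lemma 1:*

1) The set $\mathcal D$ has dimension at most three.
2) For any fixed diagonal coefficients, the set of $(p,\theta)$ with $p\in\mathcal S$ and $\theta$ a maximizer of $\varphi_p$ has dimension at most two.
3) Almost every $p$ is regular, with a maximizer different from $\pm\pi/4$.

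*Proof:* Write $p(\theta)=\alpha+\mathrm{Re}(\beta e^{2i\theta}+\gamma e^{4i\theta})$, with $\alpha$ real. Then

$$\varphi_p(\theta)=\text{const}+\mathrm{Re}(z_1e^{4i\theta}+z_2e^{8i\theta}),$$

where $(z_1,z_2)=(2\gamma,0)$ for $r=1$ and $(z_1,z_2)=(4\alpha\gamma+\beta^2,\gamma^2)$ for $r=2$.

For $r=1$, we have $\mathcal D=\{\gamma=0\}$, of dimension three. For $r=2$ and $p\in\mathcal D$, the function $\varphi_p(0)-\varphi_p(\theta)$ is a nonnegative trigonometric polynomial of degree at most two in $4\theta$. It has two double zeros or a fourfold zero, or vanishes identically. Hence it equals

$$\lambda(1-\cos4\theta)\big(1-\cos4(\theta-\theta_0)\big).$$

The three numbers $\lambda,\theta_0,\alpha$ leave finitely many choices of $\beta,\gamma$. This proves 1).

Stationarity (9) is a nontrivial linear condition on the mixed coefficients, unless $r=2$ and both diagonal coefficients vanish. In that case $p\in\mathcal S$ forces $p=0$. A nonconstant $\varphi_p$ has finitely many maximizers. A constant $\varphi_p$ has

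$$8\gamma=T_{aaaa}+T_{bbbb}-6T_{aabb}-4i(T_{aaab}-T_{abbb})=0,$$

which leaves at most one mixed coefficient and the angle free. This proves 2).

In particular, $\dim\mathcal S\le4$. The exceptions in 3) are arbitrary rotations of $\mathcal D$ and 45° rotations of $\mathcal S$. They have dimension at most four. ∎

*Lemma 2:* Perform the rotations (11) with arbitrary angles in $[-\pi/4,\pi/4]$, and let $\Pi_1,\dots,\Pi_m$ be the planes in which they act. The linear map $T\mapsto(T|_{\Pi_1},\dots,T|_{\Pi_m})$ has rank at least $d+3m$.

*Proof:* The rank is the dimension spanned by symmetric products of four vectors taken from a common plane $\Pi_k$. We use induction on $d$. For $d=2$, this dimension is five.

Let $u$ be the first row during the middle part of (11). Let $z_j$ be row $j$ at the beginning of the middle part if $j\ge b$, and at its end if $2\le j<b$.

We first show that $z_2,\dots,z_d$ form a basis of $u^\perp$. Let $E$ be the span of rows $2,\dots,b-1$ at the beginning of the middle part, and project all rows onto $E$. When the run $(a,a+1),\dots,(a,d)$ begins, where $2\le a<b$, two statements hold:

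- the projections of rows $2,\dots,b-1$ form a basis of $E$;
- the projections of rows $b,\dots,d$ lie in the span $E_a$ of the projections of rows $2,\dots,a-1$.

They hold for $a=2$. Steps $(a,j)$ with $j<b$ preserve both. Modulo $E_a$, each step with $j\ge b$ multiplies the projection of row $a$ by a nonzero cosine, and makes the projection of row $j$ a multiple of it. Thus both statements hold with $a+1$ in place of $a$ at the end of the run. Runs with $a\ge b$ do not affect the rows $2,\dots,b-1$.

Consequently, $z_2,\dots,z_{b-1}$ project onto a basis of $E$. Since $z_b,\dots,z_d$ span the orthogonal complement of $E$ in $u^\perp$, the claim follows.

Order the indices as $d,d-1,\dots,b,2,\dots,b-1$. The plane of the step $(1,j)$ is spanned by $z_j$ and a vector

$$u_j=\lambda_ju+(\text{a combination of the }z_i\text{ with }i\text{ earlier than }j),$$

where $\lambda_j\ne0$ is a product of cosines. Here $u_j$ is the first row just after the step if $j\ge b$, and just before it otherwise.

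The products $u^4$ and $u_j^{4-k}z_j^k$, for $2\le j\le d$ and $k=1,2,3$, are linearly independent modulo the quartic products on $u^\perp$. To see this, take the last index $j$ that occurs in a relation. The monomial $u^{4-k}z_j^k$ occurs only in $u_j^{4-k}z_j^k$, so the coefficient of that product vanishes.

The planes of the middle part lie in $u^\perp$ and form a complete sweep in dimension $d-1$. By induction, the total dimension is at least

$$1+3(d-1)+(d-1)+3\binom{d-1}2=d+3m.\qquad∎$$

No novelty is claimed for the next lemma. I recall the use of a rank-two direction through a largest entry from recent work on the unweighted $\ell^4$ norm, but cannot supply a verified reference, so a full proof is included.

*Lemma 3:* Let $F(\mathbf G)=\sum_{k,l}\omega_{kl}\mathbf G_{kl}^4$ with $\omega_{kl}\ge0$, and let $\mathbf G$ be a stationary point on $O(d)$. Suppose that some entry satisfies $\omega_{kl}>0$ and $0<|\mathbf G_{kl}|<1$. Then $F$ has a positive second derivative along a combination of pair rotations that all involve one row.

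*Proof:* Put $P_{kl}=\mathbf G_{kl}^2$. Among the entries with $P_{kl}<1$, choose $(i,j)$ maximizing $\omega_{kl}P_{kl}$. Write $\omega=\omega_{ij}>0$ and $p=P_{ij}\in(0,1)$. No entry of row $i$ or column $j$ has modulus one. Therefore

$$D:=\sum_{l\ne j}\omega_{il}P_{il}^2+\sum_{k\ne i}\omega_{kj}P_{kj}^2\le2\omega p(1-p).$$

Let $u$ be column $j$ of $\mathbf G$, and put $\mathbf K=e_iu^T-ue_i^T$ and $\Delta=\mathbf K\mathbf G$. Then $\Delta_{kl}=\delta_{ki}\delta_{lj}-\mathbf G_{kj}\mathbf G_{il}$. Retaining only row $i$ and column $j$ gives

$$\sum_{k,l}\omega_{kl}P_{kl}\Delta_{kl}^2\ge\omega p(1-p)^2+pD.$$

Stationarity means that $\mathbf M=(\omega_{kl}\mathbf G_{kl}^3)\mathbf G^T$ is symmetric. We have

$$\mathbf K^2=\mathbf G_{ij}(e_iu^T+ue_i^T)-e_ie_i^T-uu^T,\qquad e_i^T\mathbf Mu=\omega\mathbf G_{ij}^3,$$

and $e_i^T\mathbf Me_i+u^T\mathbf Mu=D+2\omega p^2$. Hence $\mathrm{tr}(\mathbf M\mathbf K^2)=-D$, and

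$$\frac14\frac{d^2}{dt^2}F(e^{t\mathbf K}\mathbf G)\Big|_{t=0}\ge3\omega p(1-p)^2-(1-3p)D\ge\omega p(1-p)^2>0.$$

The second inequality uses $1-3p\le1-p$ and the bound on $D$. ∎

## Appendix C: Proofs of Proposition 2 and Corollary 1

### A. The Sample Tensors Have Densities

Let $N\ge\binom{d+3}3$. Given $\hat{\mathbf C}$, the matrix $\mathbf Z$ has a density on the connected analytic manifold

$$\{\mathbf Z:\ \mathbf Z\mathbf 1=0,\ \mathbf Z\mathbf Z^T=N\mathbf I\}.$$

This remains true after the initial rotation.

Choose $N$ points on which no nonzero polynomial of degree at most three vanishes. Whitening is affine and preserves this property. At the whitened points, the map to the sample moments of orders one, two, and four is a submersion. Indeed, a linear relation among its differentials would give a nonconstant polynomial of degree at most four whose gradient vanishes at every point.

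Thus $\mathbf Z\mapsto\hat T$ is a submersion at one point of the manifold, and by analyticity almost everywhere. Hence $\hat T$ has a density on $\mathcal V$.

The differential of the polynomial map (3) at $T(x)=\|x\|^4$ is

$$U\mapsto\tfrac43U+\tfrac1{18}\|x\|^2\nabla^2U.$$

The operator $\|x\|^2\nabla^2$ is diagonal in the decomposition into spherical harmonics and has nonnegative eigenvalues. The differential is therefore invertible, and $B_{\hat T}$ also has a density.

By Proposition 1, almost surely, both algorithms converge to local maxima for every such $N$.

### B. All Local Maxima Are Global

With exact statistics, the JADE criterion is (6). A nonseparating $\mathbf G$ has at least two columns without an entry $\pm1$, and one of them has $\omega_j>0$. By Lemma 3, the Hessian at every nonseparating stationary point has a positive eigenvalue.

For Comon's criterion, put $k_i=\sum_j\kappa_j\mathbf G_{ij}^4$. At a stationary point, freeze the weights $\omega_{ij}=k_i\kappa_j$. They are nonnegative when the kurtoses have one sign, and positive when $\kappa_j\mathbf G_{ij}\ne0$. Along any curve through this point,

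$$\Phi_2'=2F',\qquad\Phi_2''=2F''+2\sum_i(k_i')^2.$$

Lemma 3 again gives a positive direction unless $\mathbf G$ is separating.

For skew-symmetric $\mathbf K$, both criteria at $\mathbf G=e^{\mathbf K}$ equal

$$\sum_j\kappa_j^2-2r\sum_{i<j}(\kappa_i^2+\kappa_j^2)\mathbf K_{ij}^2+O(\|\mathbf K\|^3).$$

Thus the signed permutations are nondegenerate maxima.

By the strong law of large numbers, the sample criteria converge almost surely in $C^2(O(d))$. Their local maxima can accumulate only at stationary points with negative semidefinite Hessian, which are the separating points. For large $N$, there is exactly one stationary point near each separating point.

Signed permutations of the rows preserve the sample criterion and act transitively on these stationary points. They all have the same value, and so all are global maxima. The implicit function theorem bounds their displacement by a constant times the error in $\hat T$. With finite eighth moments, the errors in $\hat T$ and $\hat{\mathbf C}$ are $O_p(N^{-1/2})$. This proves Proposition 2.

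Finally, differentiating (9) with $r=1$ shows that $4\mathbf H^{(k)}$ is the Hessian of (6) restricted to the rotations involving row $k$. At a separating point, $\mathbf H^{(k)}$ is diagonal with negative entries. At any other stationary point, Lemma 3 gives a positive eigenvalue for some $k$. This proves Corollary 1. ∎

## Appendix D: Proofs of Propositions 3 and 4

### A. Proposition 3, Part 1

By induction, $\mathbf W_w$ is symmetric and $\mathbf W_w^2=w\mathbf I$. The support of a row consists of a vertex of the $(w-1)$-cube and its neighbors. Two distinct supports therefore share zero or two indices.

In the second case, the two outputs have the form $U+V+Y$ and $\pm(U-V)+Y'$. The four variables are independent and symmetric, and $U,V$ have the same distribution. In either case, $(y_a,y_b)$ has the same distribution as $(y_a,-y_b)$. Consequently, $\mathbf G_w$ is stationary for $c$, and

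$$\mathbf G^+=\tau\mathbf G_w,\qquad\tau=\mathrm E[y_1g(y_1)-g'(y_1)].$$

It is a fixed point whenever $\tau\ne0$.

Let $q$ be a unit vector with entries $O(w^{-1/2})$. Replace the sources by normal variables one at a time, using Taylor's formula with a sixth-order remainder. The odd moments vanish and the second moments agree, so

$$\mathrm E[G(q^Ts)]-\mathrm E[G(\xi)]=\frac{\kappa}{24}\mathrm E[G^{(4)}(\xi)]\sum_jq_j^4+O(w^{-2}). \tag{13}$$

Applying the same formula to $xg(x)-g'(x)$ gives $\tau=\kappa\mathrm E[G^{(4)}(\xi)]/(6w)+O(w^{-2})$, which is nonzero for large $w$.

A row of $\mathbf G_w$ has $\sum_jq_j^4=1/w$. After a 45° rotation, this becomes $1/(2w)$ for disjoint supports and $(w+6)/(2w^2)$ for overlapping ones. The check is therefore passed for large $w$. For $g(x)=x^3$, there is no remainder in (13), and $w\ge7$ suffices.

### B. Proposition 3, Part 2

Since $G$ is not a polynomial, it has nonzero Hermite coefficients of some even degrees $4\le k<n$. Put

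$$\eta(x)=x^k-ax^n,\qquad a=\frac{k(k-1)}{n(n-1)}.$$

Then $\eta(1)>0$, $\eta'(1)>0$, and $\eta''(0)=\eta''(\pm1)=0$.

For a unit vector $q$, a standard normal vector $\zeta$, and the Hermite polynomials $\mathrm{He}_i$, Gaussian integration by parts gives

$$\mathrm E\Big[G(q^T\zeta)\prod_j\mathrm{He}_{n_j}(\zeta_j)\Big]=\mathrm E\big[G^{(\sum_jn_j)}(\xi)\big]\prod_jq_j^{n_j}. \tag{14}$$

There is thus a combination $h$ of $\mathrm{He}_k$ and $\mathrm{He}_n$ with $\mathrm E[G(q^T\zeta)h(\zeta_j)]=\pm\eta(\sqrt w\,q_j)$. Choose the sign so that $h$ is bounded below. For small $\epsilon>0$, the standard normal density multiplied by $1+\epsilon h$ is a smooth symmetric density with unit variance. Give this density to the sources.

Fix $w$ and let $\epsilon\to0$. By (14) and its analogue for $g$,

$$\frac{\mathrm E[G(q^Ts)]-\mathrm E[G(\xi)]}{\pm\epsilon}\to\Psi(q):=\sum_j\eta(\sqrt w\,q_j),\qquad\frac{\mathbf G^+_{ij}}{\pm\epsilon}\to\sqrt w\,\eta'(\sqrt w\,\mathbf G_{ij}). \tag{15}$$

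The left-hand sides are polynomials in $\epsilon$ and in the unit rows, so all derivatives converge as well.

The second limit in (15) is a positive multiple of $\mathbf G_w$ at $\mathbf G_w$, and its differential there is zero. By part A, $\mathbf G_w$ is an exact fixed point for small $\epsilon$. It is therefore attracting.

At a row $q$ of $\mathbf G_w$, the function $\Psi$ is positive, with gradient $w\eta'(1)q$ and zero Euclidean Hessian. Its Hessian on the sphere is $-w\eta'(1)\mathbf I$. Hence $\mathbf G_w$ is a nondegenerate local maximum of the limit of $c/\epsilon^2$.

Now rotate two rows by $\theta$, and put $\sigma=\sin^22\theta$. Both rotated rows have

$$\Psi=w[\eta(\cos\theta)+\eta(\sin\theta)]+O(\sigma), \tag{16}$$

with a constant independent of $w$. Indeed, the correction from the two shared entries, if present, is a fixed polynomial in $\sigma$ that vanishes at zero.

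With $x=\cos^2\theta$ and $y=\sin^2\theta$, for every integer $l\ge2$,

$$1-x^l-y^l=xy\Big(1+1+\sum_{i=1}^{l-2}(x^i+y^i)\Big).$$

The parentheses contain $l$ nonincreasing terms, so $(1-x^l-y^l)/l$ is nonincreasing in $l$. Since $an/k<1$, this gives

$$0<\eta(\cos\theta)+\eta(\sin\theta)\le\eta(1)-\tfrac12(1-an/k)\sigma.$$

For large $w$, (16) is therefore positive and has a unique nondegenerate maximum at $\theta=0$ modulo $\pi/2$. Exact stationarity and $C^2$ convergence transfer both maximum properties to $c$ for small $\epsilon$. ∎

### C. Proposition 4

The outputs of $\mathbf R_d$ are $y_a=s_a-(2/d)\sum_js_j$. Any $k$ of them are exchangeable, and they converge in $L^p$ to $k$ independent sources. For large $d$, the rule returns a matrix $\mathbf U$ close to $\mathbf I$.

By exchangeability, for each permutation matrix $\Pi$, the matrices $\mathbf U$ and $\Pi\mathbf U\Pi^T$ agree up to the order and signs of their rows. Both are close to $\mathbf I$, so they are equal. A matrix commuting with all permutations is symmetric, and a symmetric orthogonal matrix close to $\mathbf I$ equals $\mathbf I$.

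For the explicit dimensions, normalize the common nonzero weight to one. For two rows $q,q'$ of $\mathbf R_d$, put

$$p_0=\sum_jq_j^4,\qquad p_1=\sum_jq_j^3q_j'=\sum_jq_jq_j'^3,\qquad p_2=\sum_jq_j^2q_j'^2.$$

Their pair polynomial is

$$p(\theta)=p_0-\tfrac12(p_0-3p_2)\sigma+2p_1\sin2\theta,\qquad\sigma=\sin^22\theta.$$

For $d=8$, we have $4^4(p_0,p_1,p_2)=(88,-24,24)$. Thus $p_0>3p_2$, and the unique JADE angle is zero.

For $d=9$, we have $9^4(p_0,p_1,p_2)=(2529,-630,504)$. Comon's pair criterion is twice

$$\big[p_0-\tfrac12(p_0-3p_2)\sigma\big]^2+4p_1^2\sigma.$$

This is convex in $\sigma\in[0,1]$, and $2020.5^2+1260^2<2529^2$. Its unique maximum is at $\sigma=0$.

For larger $d$, append an identity block. Rows with disjoint supports have zero mixed coefficients, and the unique optimal angle for such a pair is zero under both criteria. ∎
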